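# Robust Low-Rank Approximation: A Deterministic $\tilde O(k^{2/3})$ Factor with No Extra Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $A\in\mathbb R^{n\times d}$ and $p\in[1,2)$, we seek a matrix of rank at most $k$ that is close to $A$ in the entrywise $\ell_p$ norm. Tukan, Maalouf, Weksler and Feldman gave a deterministic polynomial-time algorithm whose error bound implies an approximation factor of $d^{1/p+1/2}$. Randomized algorithms achieve factors polynomial in $k$.

We give a deterministic algorithm, with running time polynomial in $n$ and $d$ for every $k$, whose output has rank at most $k$ and whose approximation factor is $O(k^{\alpha(p)}\log^{5/2}(2k))$, where
$$\alpha(p)=\Big(\frac1p-\frac12\Big)\max\Big\{\frac43,\ \frac{5p}{2p+2},\ p\Big\}.$$
The factor is $\tilde O(k^{2/3})$ for $p=1$ and $\tilde O(k^{1-p/2})$ for $p\ge 3/2$. The main tool is a two-round search for row weights, in which the gradients from the first round determine the concave programs solved in the second.

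## 1 Background

**Low-rank compression.** A matrix of rank $k$ is described by $(n+d)k$ numbers. Replacing a weight matrix by a nearby low-rank matrix therefore saves both memory and multiplication time. For squared error, the Singular Value Decomposition (SVD) gives the best replacement, but a few outlying entries can dominate that objective.

**$\ell_p$ $k$-rank approximation.** A more robust objective is $\|X\|_{p,p}=(\sum_{ij}|X_{ij}|^p)^{1/p}$ with $p<2$. Let
$$\mathrm{OPT}=\min_{\operatorname{rank}X\le k}\|A-X\|_{p,p},$$
and let $A^*$ attain the minimum. An algorithm has *approximation factor* $\rho$ if it returns a matrix of rank at most $k$ with error at most $\rho\cdot\mathrm{OPT}$.

**The $\|\cdot\|_p$-SVD.** Tukan et al. [1] obtain a factorization $A=UDV^T$ from the Löwner ellipsoid of $\{x:\|Ax\|_p\le1\}$ and truncate it. The proof of their main theorem bounds the error by $d^{1/p+1/2}D_{k+1,k+1}$. For $p\le2$, take a unit vector $x\in\ker A^*$ in the span of the first $k+1$ columns of $V$. Then
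$$D_{k+1,k+1}\le\|DV^Tx\|_2\le\|Ax\|_p=\|(A-A^*)x\|_p\le \mathrm{OPT}.$$
Their theorem thus gives the factor $d^{1/p+1/2}$.

## 2 Motivation

This factor grows with $d$ even when $k$ is small. Column subset selection achieves $\tilde O(k^{1/p-1/2})$, but it uses more than $k$ columns [5], so it exceeds the storage budget. Approximation schemes respect the budget, but take time exponential in $k$ [6]. To our knowledge, no published polynomial-time algorithm with output rank $k$ achieves a factor $o(k)$ for $p=1$, even with randomization.

**Can a polynomial-time algorithm achieve a factor sublinear in $k$ without increasing the rank? Can it be deterministic?**

## 3 Our Contribution

We answer both questions positively.

1. Theorem 3 gives the factor $\tilde O(k^{\alpha(p)})$ for every $p\in[1,2)$. The factor does not depend on $n$ or $d$.
2. Lemma 9 shows that polynomially many concave maximizations bound the *sum of squares* of a family of concave functions over the whole simplex. This is the main algorithmic ingredient.

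| Output rank $k$ | Time | $p=1$ | $p=4/3$ | $p=3/2$ |
|---|---|---|---|---|
| Tukan et al. [1] | polynomial, deterministic | $d^{3/2}$ | $d^{5/4}$ | $d^{7/6}$ |
| Sketching and sampling [2, 3, 5] | polynomial, randomized | $\mathrm{poly}(k)$ | $\mathrm{poly}(k\log d)$ | $\mathrm{poly}(k\log d)$ |
| Best $k$ columns [3, 4] | $d^{O(k)}\mathrm{poly}(n)$ | $O(k)$ | $O(k^{3/4})$ | $O(k^{2/3})$ |
| Theorem 3 | polynomial, deterministic | $\tilde O(k^{2/3})$ | $\tilde O(k^{5/14})$ | $\tilde O(k^{1/4})$ |

**Main challenges.** A convex program reduces the rank to $2k$ at a cost of $\tilde O(k^{1/p-1/2})\mathrm{OPT}$. The difficulty lies in removing the remaining dimensions. When $t$ surplus dimensions remain, we need one vector of row weights that makes many directions cheap to remove. Treating the directions one at a time ignores the weight they could share, and trying all sets of $t$ directions takes exponential time. Our search groups together the directions whose cost is sensitive to the same row.

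## 4 Related work

**Entrywise approximation.** Song, Woodruff and Zhong [2] and Chierichetti et al. [3] obtained factors $\mathrm{poly}(k\log d)$ in polynomial time. Dan et al. [4] showed that the best $k$ columns give the factor $(k+1)^{1/p}$. Mahankali and Woodruff [5] obtained $\mathrm{poly}(k)$ at rank $k$ for $p=1$, and $\tilde O(k^{1/p-1/2})$ with $\tilde O(k\log d)$ columns. Woodruff and Yasuda [7] give further results with extra rank.

Ban et al. [6] achieve $1+\varepsilon$ in time $n^{\mathrm{poly}(k/\varepsilon)}$ for bounded integer entries. They also show that constant factors are hard for $1<p<2$ under the Small Set Expansion Hypothesis. Anderson, Bakshi and Hopkins [8] recently gave an approximation scheme for fixed $k$ and even $p>2$.

**Sources of our techniques.** Guessing a vertex and searching its neighborhood is a standard step for Densest $k$-Subgraph [9] and Minimum $k$-Union [10]. Our second round is an analytic version of this step, with gradients in place of edges. Hopkins and Tiegel [11] improve on a spectral baseline for the related problem of computing $2\to q$ norms.

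We also use Lewis weights [12, 13], the convexity of norms under diagonal scaling [14], the matrix exponential potential [15], and the sorting-into-groups estimate from compressed sensing [16].

## 5 Preliminaries

**Notations.** Throughout, $k\ge1$, $p\in[1,2)$, and
$$\gamma=\frac1p-\frac12\in\Big(0,\frac12\Big],\qquad r=\frac1{2\gamma}\ge1,\qquad K=4k,\qquad L=1+\ln k.$$
Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides powers of $L$. For a matrix $X$, we write $X_i$ for its $i$th row viewed as a column vector, $\sigma_i(X)$ for its $i$th largest singular value, and $\|X\|=\sigma_1(X)$. The set of strictly positive probability vectors in $\mathbb R^n$ is $\Delta_n$. Inequalities between vectors are coordinatewise.

Running time counts operations on real numbers. Powers, logarithms, exponentials and the SVD are treated as primitives.

For positive vectors $u,v$, let $D_u=\operatorname{diag}(u)$ and
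$$X[u,v]=D_u^{-\gamma}XD_v^{-\gamma}.$$
Increasing $u$ or $v$ does not increase any singular value of $X[u,v]$. Since $\gamma p=1-p/2$, Hölder's inequality gives
$$\|X\|_{p,p}\le(\|u\|_1\|v\|_1)^\gamma\,\|X[u,v]\|_F.\tag{1}$$

### 5.1 The Lewis SVD

**Definition 1.** Let $B\in\mathbb R^{n\times d}$ have rank $m\le2k$ and no zero row or column. A *Lewis SVD* of $B$ consists of $u\in\Delta_n$, $v\in\Delta_d$ and a thin SVD $B[u,v]=U\Sigma V^T$, with $\Sigma\in\mathbb R^{m\times m}$, such that
$$\|U_i\|_2^2\le Ku_i\quad\text{and}\quad\|V_j\|_2^2\le Kv_j\qquad\text{for all }i,j.$$

The *leverage scores* of a matrix are the squared row norms of an orthonormal basis of its column space.

**Theorem 2 (Lewis [12]; Cohen and Peng [13]).** Let $X\in\mathbb R^{n\times m}$ have rank $m$ and no zero row. There is a unique positive vector $w$ that equals the vector of leverage scores of $D_w^{-\gamma}X$. It can be approximated coordinatewise within a factor $1.1$ in deterministic polynomial time.

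Apply Theorem 2 to a basis of the column space of $B$, and normalize the approximation to obtain $u\in\Delta_n$. Since $\|w\|_1=m$, the leverage scores of $D_u^{-\gamma}B$ are at most $1.1^2w_i\le1.1^4mu_i\le Ku_i$. The same procedure for $B^T$ gives $v$. A Lewis SVD is therefore computable in polynomial time.

## 6 Multiplicative Approximation for the $\ell_p$-Low Rank Factorization

**From the Lewis SVD to rank $k$.** Fix a Lewis SVD of $B$, and put
$$R=D_u^\gamma U\Sigma,\qquad G(w)=R^TD_w^{-2\gamma}R\quad(w>0).$$
Then $B=RV^TD_v^\gamma$ and $G(u)=\Sigma^2$.

The algorithm maintains a subspace $H\subseteq\mathbb R^m$ of dimension $k+t$, with orthogonal projector $\Pi$. Let $C(w)$ be the inverse of $\Pi G(w)\Pi$ on $H$, extended by zero on $H^\perp$. Denote its eigenvalues by $\lambda_1(w)\ge\lambda_2(w)\ge\cdots$, and define
$$\Phi(w)=\sum_{i=1}^t\lambda_i(w)^r.$$
A large eigenvalue of $C(w)$ marks a direction that is cheap to remove under the row weights $w$. We therefore look for $w\in\Delta_n$ with large $\Phi(w)$.

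**Overview of Algorithm 1.** Line 1 reduces the rank to at most $2k$. Lines 3–6 repeatedly search for weights and remove the cheapest directions. The two subroutines appear in Appendix A.

> **Algorithm 1: Low-Rank$(A,k,p)$**
>
> 1. $B:=$ Reduce$(A,k,p)$. If $m:=\operatorname{rank}B\le k$, return $B$.
> 2. Set aside the zero rows and columns of $B$, compute a Lewis SVD, and let $H:=\mathbb R^m$.
> 3. While $t:=\dim H-k>0$, repeat Lines 4–6.
> 4. $\quad w:=$ Search$(H)$.
> 5. $\quad$Choose $s\in\{1,\dots,t\}$ that maximizes $s\lambda_s(w)^r$.
> 6. $\quad$Replace $H$ by the orthogonal complement in $H$ of the top $s$ eigenvectors of $C(w)$.
> 7. Return $\hat A:=R\,\Pi V^TD_v^\gamma$, with the zero rows and columns restored.

**Deterministic result.** The following theorem is proved in Appendix B.

**Theorem 3.** Let $A\in\mathbb R^{n\times d}$, $1\le k\le\min\{n,d\}$ and $p\in[1,2)$. Algorithm 1 is deterministic, runs in $\mathrm{poly}(n,d)$ time, and returns a matrix $\hat A$ of rank at most $k$ with
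$$\|A-\hat A\|_{p,p}\le O\big(k^{\alpha(p)}\log^{5/2}(2k)\big)\cdot\mathrm{OPT},$$
where $\alpha(p)=\gamma\max\{4/3,\ 5p/(2p+2),\ p\}$.

**Remark.** The output is available as the product of $RO\in\mathbb R^{n\times k}$ and $O^TV^TD_v^\gamma\in\mathbb R^{k\times d}$, where $O$ is an orthonormal basis of the final $H$. The algorithm needs no estimate of $\mathrm{OPT}$.

## 7 Discussion

The exponent $2/3$ comes from a balance of three estimates. For $p=1$ and $t$ surplus dimensions, inequality (11) below bounds the factor lost at that stage, up to logarithms, by
$$\sqrt k\cdot\min\Big\{\sqrt t,\ \sqrt{k/t},\ (t+k/t)^{1/4}\Big\}.$$
The first term comes from testing single directions, and the second is spectral. The third comes from the second round of the search, and it is smallest at $t=\sqrt k$, where the minimum of the other two is largest. The whole expression is $O(k^{2/3})$, and it has this order at $t=k^{1/3}$ and $t=k^{2/3}$.

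Our result is theoretical. We have not optimized the running time, and we report no experiments.

## 8 Conclusion and Future Work

We obtained a deterministic polynomial-time $\ell_p$ approximation with output rank $k$ and a factor sublinear in $k$. We do not claim that the exponent is optimal. Open questions include (1) reaching $\tilde O(k^{1/p-1/2})$ at rank $k$, (2) obtaining our factor in near-linear time, and (3) evaluating the method on embedding layers.

## Appendix A. Our algorithms

### A.1 Reducing the rank to $2k$

> **Algorithm 2: Reduce$(A,k,p)$**
>
> 1. If $\operatorname{rank}A\le2k$, return $A$.
> 2. Find $(u^0,v^0)$ that minimizes $\Psi(u,v)=\sum_{i\le2k}\ln\sigma_i(A[u,v])$ up to an additive $1$, subject to $u\ge\mathbf 1/n$, $v\ge\mathbf 1/d$ and $\|u\|_1,\|v\|_1\le2$.
> 3. Return the matrix $B$ for which $B[u^0,v^0]$ is the rank-$2k$ truncated SVD of $A[u^0,v^0]$.

Line 2 is a convex program in $(\ln u,\ln v)$. Indeed, for diagonal $X,Y$ and any $T$, the matrix $T^TT$ is similar to $(e^{-X}Te^{-Y})^T(e^XTe^Y)$. Hence
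$$\|T\|^2\le\|e^{-X}Te^{-Y}\|\,\|e^XTe^Y\|.$$
As this holds for every $T$, the function $\ln\|e^XTe^Y\|$ is convex in $(X,Y)$. Taking $T$ to be the $2k$th exterior power of $A$ shows that $\Psi$ is convex.

In these variables $\Psi$ is $O(k)$-Lipschitz in the maximum norm. The feasible set is convex, contains a cube of side $\ln2$, and lies in a cube of side $\ln(2nd)$. The ellipsoid method [17] therefore carries out Line 2 in polynomial time.

### A.2 Searching for weights

Fix $H$ of dimension $k+t$, where $1\le t\le k$, and put $h=\lceil t/5\rceil$. A *frame* is a list $(\mu_j,z_j)_{j=1}^N$ with $\mu_j>0$ and $z_j\in H$ such that
$$\|z_j\|_2\le1,\qquad\sum_j\mu_j=K,\qquad\sum_j\mu_jz_jz_j^T\preceq I.$$

**The column frame** has $\mu_j=Kv_j$ and $z_j=\Pi V_j/\sqrt{\mu_j}$. It is a frame by Definition 1.

**The row frame** is defined as follows. Obtain $\tilde C$ from $C(u)$ by replacing its top $h-1$ eigenvalues by zero. Put
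$$\lambda=\lambda_h(u),\qquad T=U\Sigma\tilde C/\sqrt\lambda,\qquad \mu_i=Ku_i,\qquad z_i=T_i/\sqrt{\mu_i}.$$
Since $C(u)$ inverts $\Pi\Sigma^2\Pi$ on $H$,
$$\tilde C\Sigma^2y=y\qquad\text{for all }y\in\operatorname{range}\tilde C.\tag2$$
Thus $T^TT=\tilde C/\lambda\preceq I$. It follows that $\|\Sigma\tilde C\|\le\sqrt\lambda$ and $\|T_i\|_2\le\|U_i\|_2\le\sqrt{\mu_i}$, so this is also a frame.

For a frame and a multiset $S$ of its indices, define
$$\varphi_j(w)=\big(z_j^TC(w)z_j\big)^r,\qquad\psi_S=\sum_{j\in S}\varphi_j.$$

The routine **Ascend$(S)$** starts at $w=\mathbf 1/n$ and sets $\varepsilon=1/(4n)$. While some $i$ has $\partial_i\psi_S(w)>16\psi_S(w)$, it updates
$$w:=(1-\varepsilon)w+\frac\varepsilon2\Big(e_i+\frac{\mathbf 1}n\Big).$$
We denote its output by $w^S$.

To *group* an ordered list means to cut it into consecutive groups of size $t$, the last of which may be smaller.

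> **Algorithm 3: Search$(H)$**
>
> 1. For each of the two frames, take $\lceil N\mu_j\rceil$ copies of each index $j$ and partition the copies into blocks by Lemma 8. Perform Lines 2 and 3 on every block $J$.
> 2. *First round.* Group $J$ in any order. For each group $S$, run Ascend$(S)$ and set $g_j:=\nabla\varphi_j(w^S)\in\mathbb R^n$ for each copy $j\in S$.
> 3. *Second round.* For each $i\in\{1,\dots,n\}$, sort $J$ by decreasing $g_{ji}$, group it, and run Ascend on each group.
> 4. Among $u$ and all the outputs of Ascend, return a vector that maximizes $\Phi$.

We write $F$ for the value of $\Phi$ at the returned vector.

## Appendix B. Proof of our main theorem

### B.1 Analysis of Algorithm 2

Assume $\mathrm{OPT}>0$, since otherwise Algorithm 1 returns $A$. Let $E=A-A^*$ and $\pi_{ij}=|E_{ij}|^p/\mathrm{OPT}^p$. Let $u^*$ and $v^*$ be the vectors of row sums and column sums of $\pi$. Each has total mass $1$.

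**Claim 4.** If $u\ge u^*$ and $v\ge v^*$ are positive, then $\sigma_s(E[u,v])\le2s^{\gamma-1/2}\,\mathrm{OPT}$ for every $s\ge1$.

*Proof.* Put $\rho_{ij}=\pi_{ij}/(u_iv_j)$. The entries of $E[u,v]/\mathrm{OPT}$ have absolute values $\pi_{ij}^{1/2}\rho_{ij}^\gamma$. Write this matrix as $X+X'$, where $X$ keeps the entries with $\rho_{ij}\le s$. Then $\|X\|_F\le s^\gamma$, so $\sigma_s(X)\le s^{\gamma-1/2}$.

The other entries satisfy $|X'_{ij}|\le s^{\gamma-1/2}\pi_{ij}/\sqrt{u_iv_j}$. For unit vectors $x,y$,
$$\sum_{ij}\frac{\pi_{ij}|x_iy_j|}{\sqrt{u_iv_j}}\le\Big(\sum_{ij}\frac{\pi_{ij}x_i^2}{u_i}\Big)^{1/2}\Big(\sum_{ij}\frac{\pi_{ij}y_j^2}{v_j}\Big)^{1/2}\le1.$$
Hence $\|X'\|\le s^{\gamma-1/2}$, and the claim follows from Weyl's inequality. ∎

**Lemma 5.** The output $B$ of Algorithm 2 satisfies $\|A-B\|_{p,p}=O(k^\gamma\sqrt L)\,\mathrm{OPT}$. Moreover, there are $\bar u\in\Delta_n$ and $\bar v\in\Delta_d$ such that
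$$\sigma_{k+s}(B[\bar u,\bar v])\le200\,s^{\gamma-1/2}\,\mathrm{OPT}\qquad\text{for all }s\ge1.\tag3$$

*Proof.* We first show that
$$\|(A-B)[u^0,v^0]\|\le36\,k^{\gamma-1/2}\,\mathrm{OPT}.\tag4$$
If $B=A$, take $u^0,v^0$ uniform, and (4) is trivial.

Otherwise, the vectors $u'=(u^0+u^*+\mathbf 1/n)/2$ and $v'=(v^0+v^*+\mathbf 1/d)/2$ are feasible in Line 2. Write $\sigma_i^0$ and $\sigma_i'$ for the singular values of $A[u^0,v^0]$ and $A[u',v']$. Since $4^\gamma\le2$, monotonicity gives $\sigma_i'\le2\sigma_i^0$. Claim 4 gives
$$\sigma'_{k+s}\le\sigma_s(E[u',v'])\le4s^{\gamma-1/2}\,\mathrm{OPT}.$$
By the near-optimality of $(u^0,v^0)$,
$$\prod_{i\le2k}\sigma_i^0\le e\prod_{i\le2k}\sigma_i'\le e\,(8\,\mathrm{OPT})^k(k!)^{\gamma-1/2}\prod_{i\le k}\sigma_i^0.$$
Cancel the first $k$ factors and use $k!\ge(k/e)^k$. This yields $\sigma_{2k}^0\le8e^{3/2}k^{\gamma-1/2}\mathrm{OPT}$, which proves (4).

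Let $\bar u$ and $\bar v$ be the normalizations of $u^0+u^*$ and $v^0+v^*$, whose masses are at most $3$. The matrix $B-A^*=E-(A-B)$ has rank at most $3k$. For $s\le3k$, Claim 4 and (4) give
$$\sigma_s\big((B-A^*)[\bar u,\bar v]\big)\le3\big(2s^{\gamma-1/2}+36k^{\gamma-1/2}\big)\mathrm{OPT}\le200\,s^{\gamma-1/2}\,\mathrm{OPT}.$$
This implies (3), because $\operatorname{rank}A^*\le k$. By (1) it also implies
$$\|B-A^*\|_{p,p}\le200\Big(\sum_{s\le3k}s^{2\gamma-1}\Big)^{1/2}\mathrm{OPT}=O(k^\gamma\sqrt L)\,\mathrm{OPT}.$$
The triangle inequality completes the proof. ∎

Deleting the zero rows and columns of $B$ and renormalizing $\bar u,\bar v$ preserves (3). From now on we assume this has been done. The vectors $\bar u,\bar v$ are used only in the analysis.

### B.2 Analysis of Algorithm 3

**Claim 6.** On the positive orthant, each $\varphi_j$ is smooth, nondecreasing, concave and homogeneous of degree one. In particular,
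$$\varphi_j(w)\le\langle\nabla\varphi_j(w'),w\rangle\qquad\text{for all }w,w'>0.\tag5$$
Furthermore, $\varphi_j(w+\delta e_i)\ge\varphi_j(w)+\frac\delta4\partial_i\varphi_j(w)$ whenever $0\le\delta\le w_i$.

*Proof.* If $z_j=0$, then $\varphi_j\equiv0$. Otherwise $z_j^TC(w)z_j$ is positive and smooth. By weighted least squares,
$$\varphi_j(w)=\min\Big\{\Big(\sum_i\xi_i^2w_i^{1/r}\Big)^r:\ \Pi R^T\xi=z_j\Big\}.$$
Since $r\ge1$, each function inside the minimum is nondecreasing, concave and homogeneous of degree one in $w$. The minimum inherits these properties. Concavity and Euler's identity give (5).

We also have $z_j^TC(w)z_j=\max_{y\in H}(2z_j^Ty-y^TG(w)y)$. This is a convex function of the variables $w_i^{-2\gamma}$, and so is its $r$th power. The tangent inequality in these variables, followed by the mean value theorem, gives
$$\varphi_j(w+\delta e_i)-\varphi_j(w)\ge\partial_i\varphi_j(w)\,\frac{w_i^{-2\gamma}-(w_i+\delta)^{-2\gamma}}{2\gamma\,w_i^{-2\gamma-1}}\ge2^{-2\gamma-1}\delta\,\partial_i\varphi_j(w).$$
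Finally, $2^{-2\gamma-1}\ge1/4$. ∎

**Claim 7.** Ascend$(S)$ stops after $O(n\log(2n))$ updates, at a vector $w^S\in\Delta_n$ with $\partial_i\psi_S(w^S)\le16\psi_S(w^S)$ for all $i$.

*Proof.* Updates preserve $w\in\Delta_n$ and $w\ge\mathbf 1/(2n)$. The updated vector dominates $(1-\varepsilon)(w+\frac\varepsilon2e_i)$. By Claim 6, an update therefore multiplies $\psi_S$ by at least $(1-\varepsilon)(1+2\varepsilon)\ge1+\varepsilon/2$. On $\Delta_n$ we have $\psi_S\le\psi_S(\mathbf 1)=n\psi_S(\mathbf 1/n)$, which bounds the number of updates. If $\psi_S\equiv0$, there are no updates. ∎

**Lemma 8.** Given a frame of length $N$, take $\lceil N\mu_j\rceil$ copies of each index $j$. There are at most $(K+1)N$ copies. In polynomial time they can be partitioned into $O(NL)$ blocks $J$, each satisfying
$$\sum_{j\in J}z_jz_j^T\preceq(5+\ln m)I.$$

*Proof.* The count follows from $\sum_j\mu_j=K$. The sum of $z_jz_j^T$ over all copies is at most $2NI$.

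Suppose that $M$ copies remain. We build a block of $\lceil M/(2N)\rceil$ copies, one at a time. Let $X$ be the sum of $z_jz_j^T$ over the copies already in this block. Before each choice at least $M/2$ copies are available, so one of them has a vector $z$ with
$$z^Te^Xz\le\frac{4N}M\operatorname{tr}e^X.$$
Choose it. By the Golden–Thompson inequality and $e^{zz^T}\preceq I+2zz^T$,
$$\operatorname{tr}e^{X+zz^T}\le(1+8N/M)\operatorname{tr}e^X.$$
Just before the last choice, $\operatorname{tr}e^X\le me^4$, and so $\|X\|\le4+\ln m$. The last choice adds at most $1$.

Each block removes at least a $1/(2N)$ fraction of the remaining copies. After $\lceil2N\ln(K+1)\rceil$ blocks, at most $N$ copies remain, and these need at most $N$ further blocks. ∎

The next lemma bounds the functions $\varphi_j$ at *every* weight vector in terms of the value $F$ found by the search.

**Lemma 9.** For each of the two frames and every $w\in\Delta_n$,
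$$\max_j\varphi_j(w)=O(LF),\qquad\sum_j\mu_j\varphi_j(w)^2=O\Big(L^3F^2\Big(1+\frac k{t^2}\Big)\Big).$$

*Proof.* Put $\Lambda=16(5+\ln m)F$, and let $S$ be a group from either round. The matrix $\sum_{j\in S}z_jz_j^T$ has rank at most $t$ and norm at most $5+\ln m$. By Jensen's inequality, $(z^TCz)^r\le z^TC^rz$ for $C\succeq0$ and $\|z\|_2\le1$. Therefore
$$\psi_S(w^S)\le\operatorname{tr}\Big(C(w^S)^r\sum_{j\in S}z_jz_j^T\Big)\le(5+\ln m)\,\Phi(w^S)\le\frac\Lambda{16}.$$
Claim 7 and (5) now give
$$\partial_i\psi_S(w^S)\le\Lambda\ \text{ for all }i,\qquad\psi_S(w)\le\Lambda\ \text{ for all }w\in\Delta_n.\tag6$$
Every index has a copy in some group, so the first assertion follows.

Fix a block $J$ and a row $i$. The numbers $g_{ji}$ are nonnegative. By (6), they sum to at most $\Lambda$ over each first-round group. Hence
$$\max_{j\in J}g_{ji}\le\Lambda,\qquad\sum_{j\in J}g_{ji}\le\Lambda\lceil|J|/t\rceil.$$
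Let $S_1,S_2,\dots$ be the second-round groups for this $i$. Because of the sorting, the maximum of $g_{ji}$ over $S_{l+1}$ is at most its average over $S_l$. Applying (6) to these groups,
$$\sum_{j\in J}g_{ji}\varphi_j(w)\le\Lambda\sum_l\max_{j\in S_l}g_{ji}\le\Lambda\Big(\Lambda+\frac1t\sum_{j\in J}g_{ji}\Big)\le\Lambda^2\Big(2+\frac{|J|}{t^2}\Big).$$
By (5), $\varphi_j(w)\le\sum_iw_ig_{ji}$. Averaging the last display over $i$ with weights $w_i$ therefore gives
$$\sum_{j\in J}\varphi_j(w)^2\le\Lambda^2\Big(2+\frac{|J|}{t^2}\Big).$$
Sum over the blocks, divide by $N$, and apply Lemma 8. The result is $\sum_j\mu_j\varphi_j(w)^2\le\Lambda^2\cdot O(L+k/t^2)$. ∎

### B.3 The search finds cheap directions

We now compare $F$ with $\mathrm{OPT}$. With $\bar u,\bar v$ from Lemma 5, define the positive definite matrices
$$P=U^T(D_uD_{\bar u}^{-1})^{2\gamma}U,\qquad Q=V^T(D_vD_{\bar v}^{-1})^{2\gamma}V,$$
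and the numbers
$$\kappa=(K/h)^\gamma,\qquad\tau=200\,h^{\gamma-1/2}\,\mathrm{OPT}.$$
For a function $x$ on the indices of a frame, write $\|x\|_{(q)}=(\frac1h\sum_j\mu_j|x_j|^q)^{1/q}$.

**Claim 10.**

(i) Fewer than $h$ eigenvalues of $Q$ are smaller than $\kappa^{-2}$.

(ii) Let $Z\in\mathbb R^{m\times h}$ satisfy $\|Z\|\le\kappa$ and $Z^TQZ\preceq I$. Define $\zeta_j=\|Z^TV_j\|_2/(\kappa\sqrt{\mu_j})$ on the column frame. Then $\|\zeta\|_{(q')}\le1$ for every $q'\ge p$.

Both statements also hold with $P$, $U$ and the row frame in place of $Q$, $V$ and the column frame.

*Proof.* Put $\rho_j=\bar v_j/v_j$, so that $\sum_j\mu_j\rho_j=K$.

(i) For a unit vector $y$, the numbers $(Vy)_j^2$ sum to one. Jensen's inequality gives
$$(y^TQy)^{-r}=\Big(\sum_j(Vy)_j^2\rho_j^{-1/r}\Big)^{-r}\le\sum_j(Vy)_j^2\rho_j.$$
Summing over an eigenbasis, $\operatorname{tr}Q^{-r}\le\sum_j\|V_j\|_2^2\rho_j\le K$. Each eigenvalue below $\kappa^{-2}$ contributes more than $K/h$ to this trace.

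(ii) We have $\zeta_j\le1$ and $\sum_j\mu_j(\kappa\zeta_j)^2\rho_j^{-2\gamma}=\operatorname{tr}Z^TQZ\le h$. By Hölder's inequality,
$$\sum_j\mu_j(\kappa\zeta_j)^p\le h^{p/2}\Big(\sum_j\mu_j\rho_j\Big)^{1-p/2}=h\kappa^p.$$
Hence $\sum_j\mu_j\zeta_j^{q'}\le\sum_j\mu_j\zeta_j^p\le h$.

The proofs for $P$ and $U$ are identical. ∎

**Lemma 11.** For every subspace $H$ of dimension $k+t$ with $t\ge1$,
$$\sqrt t\,(t/F)^\gamma=O\big(L^{2\gamma}k^{\alpha(p)}\big)\,\mathrm{OPT}.$$

*Proof.* **Step 1: a subspace of cheap directions.** We have $G(\bar u)=\Sigma P\Sigma$. The eigenvalues of $Q^{1/2}G(\bar u)Q^{1/2}$ are the squares of the nonzero singular values of $B[\bar u,\bar v]$. Impose the following linear conditions on $y\in H$:

- (a) $Q^{-1/2}y$ is in the span of the eigenvectors of $Q^{1/2}G(\bar u)Q^{1/2}$ with eigenvalue at most $\tau^2$.
- (b) $y$ is in the span of the eigenvectors of $Q$ with eigenvalue at least $\kappa^{-2}$.
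- (c) $\Sigma y$ is in the span of the eigenvectors of $P$ with eigenvalue at least $\kappa^{-2}$.
- (d) $y\in\operatorname{range}\tilde C$.

By (3), condition (a) removes at most $k+h-1$ dimensions. By Claim 10(i) and the definition of $\tilde C$, each other condition removes at most $h-1$. At least $t-4(h-1)>t/5$ dimensions remain, hence at least $h$.

Choose $Y\in\mathbb R^{m\times h}$ with columns in this subspace and $Y^TQ^{-1}Y=I$. Conditions (a), (b) and (c) give, in turn,
$$Y^TG(\bar u)Y\preceq\tau^2I,\qquad\|Q^{-1}Y\|\le\kappa,\qquad\|\Sigma Y\|\le\kappa\tau.\tag7$$
Put $\beta=\|Y\|_F/\sqrt h>0$.

**Step 2: three upper bounds.** For either frame, let $x_j=\|Y^Tz_j\|_2$. For $y,z\in H$, Cauchy–Schwarz gives $(z^Ty)^2\le(z^TC(\bar u)z)(y^TG(\bar u)y)$. With (7), this yields $x_j\le\tau\varphi_j(\bar u)^\gamma$.

Set $\omega=\tau(c_0L^2F/t)^\gamma$ for a sufficiently large absolute constant $c_0\ge5$. Then
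$$\|x\|_{(2)}\le\beta,\qquad\|x\|_{(2/\gamma)}\le\omega\,(t+k/t)^{\gamma/2},\qquad\max_jx_j\le\omega\,t^\gamma.$$
The first bound follows from $\sum_j\mu_jz_jz_j^T\preceq I$. The other two follow from Lemma 9 at $w=\bar u$.

Call a triple $a,b,c\ge0$ *admissible* if $a+b+c=1$ and $a+b\gamma\ge1-2\gamma$. Fix such a triple, and put
$$\frac1q=\frac{a+b\gamma}2,\qquad\Theta=(t+k/t)^{b/2}\,t^c.$$
Admissibility says that $1/q\ge1-1/p$, so the conjugate exponent $q'$ is at least $p$. By Hölder's inequality, for both frames,
$$\|x\|_{(q)}\le\beta^a\omega^{1-a}\Theta^\gamma.\tag8$$

**Step 3: the column frame.** By (7), Claim 10(ii) applies to $Z=Q^{-1}Y$. The rows of $VY$ have norms $\sqrt{\mu_j}\,x_j$, and the rows of $VZ$ have norms $\kappa\sqrt{\mu_j}\,\zeta_j$. Therefore
$$1=\frac1h\operatorname{tr}\big((VY)^TVZ\big)\le\frac\kappa h\sum_j\mu_jx_j\zeta_j\le\kappa\|x\|_{(q)}\le\kappa\Theta^\gamma\,\omega\,(\beta/\omega)^a.\tag9$$

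**Step 4: the row frame.** By (7), the row version of Claim 10(ii) applies to $Z=\Sigma Y/\tau$. By (2) and condition (d),
$$(TY)^TUZ=\frac{Y^T\tilde C\Sigma^2Y}{\tau\sqrt\lambda}=\frac{Y^TY}{\tau\sqrt\lambda}.$$
The rows of $TY$ have norms $\sqrt{\mu_i}\,x_i$. The argument of Step 3 thus gives $\beta^2\le\tau\sqrt\lambda\,\kappa\|x\|_{(q)}$.

Since $u$ is a candidate in Algorithm 3, $h\lambda^r\le\Phi(u)\le F$. Hence $\tau\sqrt\lambda\le\tau(5F/t)^\gamma\le\omega$. With (8), we obtain
$$(\beta/\omega)^{2-a}\le\kappa\Theta^\gamma.\tag{10}$$

**Step 5: combining the bounds.** Substituting (10) into (9) gives $1\le\omega\,(\kappa\Theta^\gamma)^{2/(2-a)}$. Now use the definition of $\omega$, together with $\tau\sqrt t=O(t^\gamma)\mathrm{OPT}$ and $\kappa=O((k/t)^\gamma)$. For every admissible triple,
$$\sqrt t\,(t/F)^\gamma=O\big(L^{2\gamma}\,\Xi^\gamma\big)\mathrm{OPT},\qquad\text{where}\quad\Xi=\Big(k^2\,(t+k/t)^b\,t^{2c-a}\Big)^{1/(2-a)}.\tag{11}$$
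It remains to choose the triple.

*Suppose $t\ge\sqrt k$.* Take $a=\max\{1/2,\,1-2\gamma\}$, $b=1-a$ and $c=0$, which is admissible. Since $t+k/t\le2t$ and $b\le a$,
$$\Xi=O\big(k^{2/(2-a)}\big)=O\big(k^{\max\{4/3,\,p\}}\big).$$

*Suppose $t\le\sqrt k$.* Then $t+k/t\le2k/t$, so $\Xi^{2-a}\le2k^{2+b}t^{3c-1}$. Any admissible triple with $c\le1/3$ thus gives $\Xi=O(k^{(2+b)/(2-a)})$. We use the following triples.

| Range | $a$ | $b$ | $c$ | $(2+b)/(2-a)$ |
|---|---|---|---|---|
| $1\le p\le\frac87$ | $0$ | $\frac23$ | $\frac13$ | $\frac43$ |
| $\frac87\le p\le\frac32$ | $\frac{14p-16}{9p-6}$ | $\frac{12-8p}{9p-6}$ | $\frac13$ | $\frac{5p}{2p+2}$ |
| $\frac32\le p<2$ | $1-2\gamma$ | $0$ | $2\gamma$ | $p$ |

The first row is admissible because $\gamma\ge3/8$ there. The other two rows satisfy $a+b\gamma=1-2\gamma$, and in the last row $2\gamma\le1/3$. In all cases $\Xi^\gamma=O(k^{\alpha(p)})$. ∎

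### B.4 Proof of Theorem 3

*Proof.* Each iteration of Algorithm 1 lowers $\dim H$ by at least one and never below $k$. There are therefore at most $k$ iterations, and the output has rank at most $k$. All steps are deterministic. They take polynomial time by Theorem 2, Section A.1, Claim 7 and Lemma 8.

If the algorithm returns at Line 1, the error bound follows from Lemma 5. Otherwise, let $t_l,s_l,w^{(l)},F_l$ be the values in iteration $l$, and let $\Pi_l$ project onto the subspace removed in that iteration. These subspaces are mutually orthogonal, and
$$B-\hat A=R\Big(\sum_l\Pi_l\Big)V^TD_v^\gamma.$$

Define $W=\sum_l(s_l/t_l)\,w^{(l)}$. Since $t_{l+1}=t_l-s_l$ and $t_1\le k$,
$$\|W\|_1=\sum_l\frac{s_l}{t_l}\le\sum_{i=1}^k\frac1i\le L.\tag{12}$$

Consider one iteration, and drop the index $l$ from $t,s,w,F$. The choice of $s$ gives
$$F=\sum_{i\le t}\lambda_i(w)^r\le s\lambda_s(w)^r\sum_{i\le t}\frac1i\le L\,s\,\lambda_s(w)^r.$$
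Each removed unit eigenvector $y$ therefore satisfies $y^TG(w)y\le1/\lambda_s(w)\le(sL/F)^{2\gamma}$. Using $W\ge(s/t)w$ and then Lemma 11,
$$\|D_W^{-\gamma}R\,\Pi_l\|_F^2\le\Big(\frac ts\Big)^{2\gamma}s\Big(\frac{sL}F\Big)^{2\gamma}=\frac st\,L^{2\gamma}\Big(\sqrt t\,(t/F)^\gamma\Big)^2\le\frac st\cdot O\big(L^{6\gamma}k^{2\alpha(p)}\big)\,\mathrm{OPT}^2.$$

By (1), the orthogonality of the removed subspaces, and (12),
$$\|B-\hat A\|_{p,p}\le L^\gamma\Big(\sum_l\|D_W^{-\gamma}R\,\Pi_l\|_F^2\Big)^{1/2}=O\big(L^{4\gamma+1/2}\,k^{\alpha(p)}\big)\,\mathrm{OPT}.$$
Finally, $4\gamma+1/2\le5/2$ and $\gamma\le\alpha(p)$. Adding the bound on $\|A-B\|_{p,p}$ from Lemma 5 proves the theorem. ∎
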